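# Asymptotics of the Roots of Finite-Rank Gaussian Autoregressions with Degrees of Freedom Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives a limit theory for estimated autoregressive roots when the degrees of freedom of the fit are proportional to the sample size $T$. The model is a first-order Gaussian autoregression, stationary or integrated of order one. Its operator has finite rank and maps into the Cameron–Martin space of the innovations. The estimator is either Tikhonov regularization with parameter $o(1/T)$ for functional data, or least squares in a growing dimension $N$. Let $\rho^2<1$ be the limit of $T^{-1}$ times the trace of the squared hat matrix, so that $\rho^2=\lim N/T$ for least squares. Every root of modulus above $\rho$ is estimated consistently. The remaining estimated roots are asymptotically confined to the disk of radius $\rho$, and they reach its boundary if the hat matrix stays away from multiples of the identity. Semisimple stable roots outside the disk are $\sqrt T$-normal without any bias correction. For a simple real root $\lambda$, the classical variance is multiplied by $\lambda^2(1-\rho^2)/(\lambda^2-\rho^2)$. Unit roots keep exactly their classical Dickey–Fuller limit.

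Keywords: Functional autoregression, non-self-adjoint operator, regularized inverse, unit root, phase transition

## 1 Introduction

The persistence and the cycles of a functional time series are described by the roots of its autoregressive operator $A$. Estimating $A$ requires a regularized inverse of the sample variance operator (Bosq 2000). Heavy regularization biases the roots, while light regularization spends many degrees of freedom on noise.

Hu (n.d.) treats spectral quantities of this kind by a functional delta method, which transfers a weak limit of a possibly non-self-adjoint base operator to its spectral components. That paper gives limit laws for regularized inverses with a fixed parameter, and discusses strongly dependent data separately. The autoregressive operator combines all three features, but its regularization must vanish, and the transfer then has no starting point. For the principal component estimator, Mas (2007) showed that no nondegenerate limit law exists in the norm topology.

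I show that the roots have a limit theory even when the operator is not estimated consistently. I consider Gaussian autoregressions of finite rank whose operator maps into the Cameron–Martin space of the innovations. The fit may use a positive fraction of the sample as degrees of freedom. One observable number $\rho<1$ governs the outcome.

1. Roots outside the disk of radius $\rho$ are recovered. Under a nondegeneracy condition, spurious roots reach the boundary of that disk, so the threshold is sharp.
2. Semisimple stable roots outside the disk are $\sqrt T$-normal around their true values, with an explicit variance inflation.
3. Unit roots have the same limit as if the stochastic trends were observed directly.

The results include least squares in a vector autoregression of dimension $N\sim cT$, where $\rho=\sqrt c$.

The theory that I know for autoregressive and transition operators keeps the effective dimension small relative to $T$. Mas (2007) obtains normality of predictions with $o(T^{1/4}/\log T)$ components. Mas & Roche (2026) study minimax prediction, and Zhao (2026) gives rates for the Tikhonov estimator under source conditions. Kostic et al. (2023) derive eigenvalue bounds from operator norm bounds. Christensen (2017) obtains normality of a principal eigenvalue with a slowly growing sieve.

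In proportional dimension, Onatski & Wang (2018) and Bykhovskaya & Gorin (2022) study the canonical correlations used in cointegration tests, and Bose & Hachem (2020) study the bulk spectrum of white noise autocovariance matrices. The transition found here resembles that of Baik et al. (2005), but spiked covariance eigenvalues have a bias of order one. That non-self-adjoint noise can leave outliers in place is known for additive models (Tao 2013, Benaych-Georges & Rochet 2016, Chen et al. 2021). In an autoregression, however, each observation serves as both regressor and response, and it also enters an inverted variance operator. The main step below shows that the resulting noise resolvent is close to a *causal* filter, accurately enough to exclude bias at the scale $T^{-1/2}$.

## 2 Preliminaries

Let $H$ be a real separable Hilbert space, complexified when needed. Write $x\otimes y$ for $v\mapsto\langle x,v\rangle y$ and $\mathcal R(\cdot)$ for the range. A *root* is a nonzero eigenvalue, counted with algebraic multiplicity. It is *semisimple* if its algebraic and geometric multiplicities agree. Collections of roots converge as unordered collections. The symbol $\top$ denotes transposition without conjugation, and $\tau=n^{-1}\operatorname{tr}$ on $n\times n$ matrices.

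Put $n=T+1$, and let $\delta_0,\dots,\delta_T$ be the standard basis of $\mathbb R^n$. Define the lag matrix by
$$U\delta_t=\delta_{t+1}\quad(t<T),\qquad U\delta_T=(-1)^T\delta_0 .$$
It belongs to $SO(n)$, and its eigenvalues are equally spaced on the unit circle.

Let $O$ be a Haar orthogonal matrix and $S=OS_0O^\top$, where $0\le S_0\le I$ is nonrandom. Put $K_{ab}=\delta_a\delta_b^\top-\delta_b\delta_a^\top$. Let $\partial_{ab}$ differentiate along $O\mapsto e^{sK_{ab}}O$, and set $\|\nabla\phi\|^2=\sum_{a,b}|\partial_{ab}\phi|^2$. The proofs use the following known results.

**(R1)** For Lipschitz $\phi$, $\mathbb E\,\partial_{ab}\phi=0$. If $\phi$ is a function of $S$, then $\operatorname{Var}\phi\le Cn^{-1}\mathbb E\|\nabla\phi\|^2$. This is the Poincaré inequality on $SO(n)$ (Meckes 2019), since restricting $O$ to $SO(n)$ does not change the law of $S$.

**(R2)** The normalized trace of a fixed word in $S,U,U^\top$ differs by $o_p(1)$ from its value when $U$ is replaced by a Haar unitary $\mathsf u$ free from $S_0$ (Collins & Śniady 2006). That value is zero if the net degree in $U$ is nonzero, because $\mathsf u$ may be replaced by $e^{i\theta}\mathsf u$.

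**(R3)** For such a $\mathsf u$, and with $\|x\|_2^2=\tau(x^*x)$,
$$\|(S_0\mathsf u)^k\|_2=\|S_0\|_2^k,\qquad \|(S_0\mathsf u)^k\|\le(k+1)\|S_0\|_2^{k-1}$$
(Haagerup & Larsen 2000).

**(R4)** Fix $\epsilon>0$ and a self-adjoint polynomial in a normalized GOE matrix and uniformly bounded nonrandom matrices. With probability tending to one, its spectrum lies within $\epsilon$ of the spectrum obtained by replacing the GOE matrix with a semicircular element free from those matrices (Fan et al. 2021).

**(R5)** If $Q$ is Haar distributed on $SO(n)$, its eigenvalue angles have discrepancy $O_p(n^{-1/2})$ from the uniform law. This follows from the Erdős–Turán inequality and the bound $\mathbb E|\operatorname{tr}Q^j|^2\le Cj$ for $1\le j\le\sqrt n$ (Diaconis & Shahshahani 1994).

## 3 Autoregressive Spectral Components

### 3.1 The Model

The observations $X_0,\dots,X_T$ satisfy $X_t=AX_{t-1}+\varepsilon_t$, where $A$ is bounded.

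**Assumption 1.** *The $\varepsilon_t$ are independent $\mathbb N(0,\Sigma)$, with $\Sigma$ injective. There are an isometry $\Theta:\mathbb R^d\to H$ and a real $d\times d$ matrix $B$, not depending on $T$, such that*
$$A\Sigma^{1/2}=\Sigma^{1/2}\Theta B\Theta^* .$$
*(Only $d$ and $B$ are required to be fixed.) Every eigenvalue of $B$ either has modulus below one, or equals one and is semisimple. Finally, $X_0=\sum_{j\ge0}A^j(I-P_1)\varepsilon_{-j}$, where $P_1$ is the possibly zero spectral projection of $A$ at one.*

For a fixed $A$, this representation exists exactly when $A$ has finite rank and $\mathcal R(A)$ lies in the Cameron–Martin space $\mathcal R(\Sigma^{1/2})$. To construct it, let $\Theta$ span the ranges of $\Sigma^{-1/2}A\Sigma^{1/2}$ and its adjoint. The operator $A$ need not be normal or commute with $\Sigma$.

Put $\Phi=\Sigma^{1/2}\Theta$ and write $\varepsilon_t=\Sigma^{1/2}w_t$, with $w_t$ cylindrical standard Gaussian. Then $e_t=\Theta^*w_t$ and $Z_t=\varepsilon_t-\Phi e_t$ are independent, $AZ_t=0$, and $A\Phi=\Phi B$. Hence
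$$X_t=\Phi Y_t+Z_t,\qquad Y_t=BY_{t-1}+e_t,\qquad e_t\sim\mathbb N(0,I_d).\tag{1}$$
The operators $A$ and $B$ have the same roots, with the same Jordan structure. Neither $Y_t$ nor $d$ is known to the statistician. Let $\Gamma$ be the variance of the stationary component of $Y_t$, and $\Gamma^+$ its Moore–Penrose inverse.

### 3.2 The Estimator

Define
$$\widehat V=\frac1T\sum_{t=0}^{T-1}X_t\otimes X_t,\qquad \widehat C=\frac1T\sum_{t=0}^{T-1}X_t\otimes X_{t+1},\qquad \widehat A=\widehat C(\widehat V+\alpha)^{-1},$$
where $\alpha=\alpha_T$ is nonrandom. If $\widehat\nu_i$ are the positive eigenvalues of $\widehat V$, the hat matrix of this regression has nonzero eigenvalues $\widehat h_i=\widehat\nu_i/(\widehat\nu_i+\alpha)$. Put
$$\widehat m=\frac1T\sum_i\widehat h_i,\qquad \widehat\rho^{\,2}=\frac1T\sum_i\widehat h_i^2 .$$

**Assumption 2.** *$\widehat\rho\to_p\rho$ for a constant $\rho\in[0,1)$, and one of the following holds.*

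1. *(Functional case.) $H,\Sigma,A,\Theta$ are fixed, $\alpha>0$, and $T\alpha\to0$.*
2. *(Vector case.) $H=\mathbb R^N$, $\alpha=0$, and $N/T\to\rho^2$. The matrices $\Sigma$ and $\Theta$ may vary arbitrarily with $T$.*

For orientation, if the eigenvalues of $\Sigma$ decay like $j^{-a}$, positive values of $\rho$ correspond to $\alpha$ of order $T^{-a}$.

## 4 Asymptotic Theory

### 4.1 Location of the Roots

Let $\lambda_1,\dots,\lambda_q$ be the roots of $A$ of modulus greater than $\rho$. Order the roots $\widehat\lambda_j$ of $\widehat A$ by decreasing modulus, and append zeros.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) $\{\widehat\lambda_1,\dots,\widehat\lambda_q\}\to_p\{\lambda_1,\dots,\lambda_q\}$ and $|\widehat\lambda_{q+1}|\le\rho+o_p(1)$.*

*(b) If also $\mathbb P(\widehat\rho-\widehat m>\epsilon)\to1$ for some $\epsilon>0$, then $|\widehat\lambda_{q+1}|\to_p\rho$.*

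Two comments are in order.

1. The condition in (b) keeps the hat matrix away from multiples of the identity. It is automatic in the vector case with $\rho>0$, since then $\widehat m=\widehat\rho^{\,2}=N/T$.
2. Under (b), the spectral radius of $\widehat A$ converges to the larger of $\rho$ and the spectral radius of $A$. Thus least squares applied to white noise with $N=T/4$ reports a largest root of modulus near $1/2$.

### 4.2 Asymptotics of Stable Roots

For each semisimple root $\lambda$ of $B$, choose bases $\ell_i$ and $v_j$ of left and right eigenvectors with $\ell_i^\top v_j=1\{i=j\}$. Use conjugate bases for conjugate roots. Define
$$\kappa(w)=\frac{w(1-\rho^2)}{w-\rho^2}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\lambda$ be a semisimple root with $\rho<|\lambda|<1$. For the roots $\widehat\lambda$ that approach $\lambda$, the numbers $\sqrt T(\widehat\lambda-\lambda)$ converge in distribution to the eigenvalues of the matrix $(\Xi(\ell_i,v_j))_{i,j}$. Convergence is joint over such roots. The entries are centered and jointly Gaussian, and conjugate roots have conjugate matrices. If $(\ell,v)$ belongs to $\lambda$ and $(\ell',v')$ to $\lambda'$, then*
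$$\mathbb E\,\Xi(\ell,v)\,\Xi(\ell',v')=\kappa(\lambda\lambda')\,(\ell^\top\ell')\,(v^\top\Gamma^+v').$$
*In particular, for a simple real root and $\sigma^2=(\ell^\top\ell)(v^\top\Gamma^+v)$,*
$$\sqrt T(\widehat\lambda-\lambda)\to_d\mathbb N\!\left(0,\ \sigma^2\,\frac{\lambda^2(1-\rho^2)}{\lambda^2-\rho^2}\right).$$

Here $\sigma^2$ is the variance that the ordinary delta method gives for the infeasible regression on $Y_t$ alone. If $d=1$, it is $1-\lambda^2$. The inflation factor equals one at $\rho=0$ and diverges at the threshold. Inference is feasible without estimating $d$.

**Corollary 1.** *For a simple real root as in Theorem 2, let $\widehat\ell,\widehat v$ be left and right eigenvectors of $\widehat A$ at $\widehat\lambda$ with $\langle\widehat\ell,\widehat v\rangle=1$. Put $\widehat\theta=(\widehat V+\alpha)^{-1}\widehat v$ and*
$$\widehat s^{\,2}=(1-\widehat\lambda^2)\,\langle\widehat\ell,\widehat V\widehat\ell\rangle\,\langle\widehat\theta,\widehat V\widehat\theta\rangle\,\frac{\widehat\lambda^2-\widehat\rho^{\,2}}{\widehat\lambda^2(1-\widehat\rho^{\,2})}.$$
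*Then $\sqrt T(\widehat\lambda-\lambda)/\widehat s\to_d\mathbb N(0,1)$.*

### 4.3 Asymptotics of Unit Roots

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let one be a root of multiplicity $p\ge1$. For the $p$ roots $\widehat\lambda$ that approach one, the numbers $T(\widehat\lambda-1)$ converge in distribution to the eigenvalues of*
$$\Big(\int_0^1 dW\,W^\top\Big)\Big(\int_0^1WW^\top\Big)^{-1},$$
*where $W$ is a standard $p$-dimensional Brownian motion.*

This is the classical multivariate Dickey–Fuller law (Stock & Watson 1988), and it involves neither $\rho$ nor $\Sigma$. Root-based tests for the number of stochastic trends therefore keep their usual critical values in this model, with no preliminary dimension reduction.

## 5 Limit Theorems for the Noise Resolvent

The noise in (1) enters through its hat matrix $S$, whose law is invariant under rotations of $\mathbb R^n$. Let $S=OS_0O^\top$ as in Section 2, with $\tau(S_0^2)\to\rho^2<1$. Put $m=\tau(S_0)\le\rho+o(1)$ and
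$$G(z)=(z-SU)^{-1}S=\sum_{k\ge0}z^{-k-1}(SU)^kS .$$

**Lemma 1.** *For fixed $k\ge1$, $\|(SU)^k\|\le(k+1)\rho^{k-1}+o_p(1)$. For each $r>\rho$ there is a $C$ such that, with probability tending to one, $\|(SU)^j\|\le Cr^j$ for all $j$. For $|z|,|w|>\rho$,*
$$\tau(G(z))=\frac mz+o_p(1),\qquad\tau(G(z)U)=o_p(1),\qquad\tau(G(z)^\top G(w))\to_p\frac{\rho^2}{zw-\rho^2}.$$

**Lemma 2.** *Fix $|z|>\rho$. There are nonrandom numbers $g=m/z+o(1)$ such that $\bar G=g(I-gU)^{-1}$ satisfies*
$$x^\top(G-\bar G)y=O_p(n^{-1/2}),\qquad \operatorname{tr}M(G-\bar G)=o_p(n^{1/2}).$$
*The probability bounds are uniform in nonrandom unit vectors $x,y$ and matrices with $\|M\|\le1$.*

Apart from end effects, $\bar G$ is a geometric average of present and past values. Eliminating the noise regressors therefore replaces $Y_t$ by a filtered version that remains essentially uncorrelated with $e_{t+1}$. This is why Theorem 2 has no bias term.

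## 6 Discussion

The theorems show that spectral components can have parametric limit laws although their base operator does not. The restrictions are real ones. Gaussianity and finite rank give the independent, rotation-invariant noise in (1), and I make no claim when a growing number of directions is serially dependent. The proofs also do not cover higher-order autoregressions or principal component truncation. Finally, Theorem 1 concerns the roots of $\widehat A$. It does not say that roots inside the disk are undetectable by other methods.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Lemma 1

I adapt the device of Collins & Male (2014), writing a randomly rotated matrix as a function of a Gaussian one.

Let $\mathsf W$ be a normalized $2n\times2n$ GOE matrix with $n\times n$ blocks $\mathsf W_{ij}$, and put $\mathsf A=\mathsf W_{12}-\mathsf W_{21}$. This antisymmetric matrix is invariant in law under orthogonal conjugation. The spectral distribution of $i\mathsf A$ tends to the standard semicircle law, with distribution function $F_{sc}$, and $\|\mathsf A\|\to_p2$.

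Let $\psi(x)=\exp\{2\pi i(F_{sc}(x)-1/2)\}$. Then $\psi(i\mathsf A)\in SO(n)$, and its eigenvalues become equidistributed on the circle. Put both $\psi(i\mathsf A)$ and $U$ in real canonical form and match their rotation angles in increasing order. This gives a coupling with
$$\|O^\top UO-\psi(i\mathsf A)\|\to_p0 .$$

The matrix $i\mathsf A\oplus0$ is a polynomial in $\mathsf W$ and block matrix units. In the free model of (R4), it becomes a standard semicircular element $\mathsf s$ of the corner algebra, free from $S_0$. Moreover, $\psi(\mathsf s)$ is a Haar unitary. Approximate $\psi$ uniformly on $[-3,3]$ by polynomials. Then (R4) and (R3) give
$$\|(SU)^k\|=\|(S_0O^\top UO)^k\|\le\|(S_0\psi(\mathsf s))^k\|+o_p(1)\le(k+1)\rho^{k-1}+o_p(1).$$

Choose $k$ with $(k+1)\rho^{k-1}<r^k/2$. Submultiplicativity then gives the bound for all $j$. The series for $G$ can therefore be truncated, and the three traces follow from (R2) and (R3). In the last one, only terms of equal degree survive, and they sum to $\sum_{k\ge0}(\rho^2/zw)^{k+1}$. ∎

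### S2 Proof of Lemma 2

The argument is an integration by parts of the kind used by Pastur & Vasilchuk (2000).

Take $\rho<r<\min(1,|z|)$ and $k$ as at the end of S1. Let $\chi$ be the function of $\|(SU)^k\|$ that equals one below $r^k/2$, vanishes above $r^k$, and is linear between. On its support, $G$ is bounded. Also $\|\nabla\chi\|\le C$, and $\mathbb E\|\nabla\chi\|^2\le C\,\mathbb P(\chi<1)\to0$.

Since $\partial_{ab}S=K_{ab}S-SK_{ab}$, differentiation gives
$$\partial_{ab}G=(I+GU)K_{ab}G-GK_{ab}(I+UG).\tag{2}$$
For any matrices $M_1,M_2$,
$$\sum_a(M_1K_{ab}M_2)_{ac}=\operatorname{tr}(M_1)(M_2)_{bc}-(M_1^\top M_2)_{bc}.$$
Apply this to $\sum_a\mathbb E\,\partial_{ab}(\chi G_{ac})=0$ and divide by $n$. The transposed terms and the term containing $\nabla\chi$ are bounded in operator norm. Hence
$$\big\|\mathbb E\,\chi\{(1+\tau(GU))G-\tau(G)(I+UG)\}\big\|\le C/n.\tag{3}$$

For $\|M\|\le1$ and a bounded constant $c$, (2) shows that the gradient of $\chi(\tau(MG)-c)$ has norm at most $C(\|\nabla\chi\|+n^{-1/2})$. By (R1),
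$$\operatorname{Var}\{\chi(\tau(MG)-c)\}=o(1/n).\tag{4}$$

Let $c_0=\mathbb E[\chi\tau(G)]/\mathbb E\chi$ and $c_1=\mathbb E[\chi\tau(GU)]/\mathbb E\chi$. By (4), these constants can replace the random traces in (3) at a cost of $o(n^{-1/2})$. Put $g=c_0/(1+c_1)$. Lemma 1 gives $g=m/z+o(1)$, so $\limsup|g|<1$. Multiplying by $(I-gU)^{-1}/(1+c_1)$ yields
$$\|\mathbb E\,\chi(G-\bar G)\|=o(n^{-1/2}).$$
Together with (4), this proves the trace bound. By (2), $\chi\,x^\top(G-\bar G)y$ has bounded gradient. Its variance is thus $O(1/n)$, which proves the other bound. ∎

### S3 Reduction to a $d\times d$ Determinant

Let $\mathbf X,\mathbf Z:H\to\mathbb R^n$ have coordinates $\langle X_t,\cdot\rangle$ and $\langle Z_t,\cdot\rangle$. Let $\mathbf Y$ have rows $Y_t^\top$. Let $\mathbf E$ have rows $e_{t+1}^\top$ for $t<T$ and last row zero. Put $J=I-\delta_T\delta_T^\top$ and $D=D(z)=(z-U)J$. Then
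$$\mathbf X^*D\mathbf X=T(z\widehat V-\widehat C),\qquad \mathbf Y^\top D=(z-B)\mathbf Y^\top J-\mathbf E^\top .\tag{5}$$

**Step 1: separating signal from noise.** There are nonrandom maps $\Psi=\Psi_T:\mathbb R^d\to H$ with $\Phi^*\Psi=I$ such that $\mathcal W=(\mathbf Z\Psi,\sqrt{T\alpha}\,\Psi)$ satisfies
$$\|\mathcal W\|=o_p(\sqrt T),\qquad\|\mathcal Wa\|\to0\quad\text{for }a\in\mathcal R(B^\top).\tag{6}$$
In the vector case, take $\Psi=\Sigma^{-1/2}\Theta$, so that $\mathcal W=0$.

In the functional case,
$$\mathbb E\|\mathcal Wa\|^2=n\|(I-\Theta\Theta^*)\Sigma^{1/2}\Psi a\|^2+T\alpha\|\Psi a\|^2 .$$
The operator $\Sigma^{-1/2}A$ is bounded, and $\Theta B^\top\Theta^*=\Sigma^{1/2}(\Sigma^{-1/2}A)^*$. On $\mathcal R(B^\top)$ one may therefore take the fixed map $\Sigma^{-1/2}\Theta$. On the orthogonal complement, use the density of $\mathcal R(\Sigma^{1/2})$ to make $\Sigma^{1/2}\Psi a\to\Theta a$ so slowly that $\alpha\|\Psi a\|^2\to0$. A vanishing correction through a fixed right inverse of $\Phi^*$ then gives $\Phi^*\Psi=I$. This proves (6).

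**Step 2: a Schur complement.** Work in $\mathbb R^n\oplus H$, and let $\iota$ embed $\mathbb R^n$ in this space. Put $\mathcal X=(\mathbf X,\sqrt{T\alpha}\,I)$ and $\mathcal D=D\oplus zI$. By (5),
$$\mathcal X^*\mathcal D\mathcal X=T(z-\widehat A)(\widehat V+\alpha).$$
Every $\theta\in H$ is uniquely $\Psi a+\theta_1$ with $\theta_1\in\ker\Phi^*$. In these coordinates,
$$\mathcal X\theta=\mathcal Ya+\mathcal Z\theta_1,\qquad\mathcal Y=\iota\mathbf Y+\mathcal W,\qquad\mathcal Z=(\mathbf Z,\sqrt{T\alpha}\,I)|_{\ker\Phi^*}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal R(\mathcal Z)$, and put $S=\iota^*\Pi\iota$. This is the hat matrix of the restricted noise. Its Gram matrix differs from $J\mathbf X\mathbf X^*J$ by rank at most $d+2$. Consequently, $\tau(S)=\widehat m+O(1/T)$ and $\tau(S^2)=\widehat\rho^{\,2}+O(1/T)$.

In law, $\mathbf Z=O\mathbf Z^\circ$, where $O$, $\mathbf Z^\circ$ and $Y$ are independent. Pass to subsequences along which (6) and the assumptions on $\widehat\rho$ and $\widehat m$ hold almost surely, and condition on $\mathbf Z^\circ$. Lemmas 1 and 2 then apply. The vectors in Lemma 2 may depend on $Y$.

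Put $\mathcal U=U\oplus0$. Since $(\Pi\mathcal U)^k=\Pi\iota U(SU)^{k-1}\iota^*$, the operator $\mathcal G_0=(z-\Pi\mathcal U)^{-1}\Pi$ is bounded on $|z|\ge r>\rho$ with probability tending to one. Also $\iota^*\mathcal G_0\iota=G$.

Now $\mathcal D$ is a rank-one perturbation of $z-\mathcal U$. The Sherman–Morrison formula gives
$$\mathcal G:=\mathcal Z(\mathcal Z^*\mathcal D\mathcal Z)^{-1}\mathcal Z^*=\mathcal G_0+\frac{\mathcal G_0\iota(z-U)\delta_T\delta_T^\top\iota^*\mathcal G_0}{b(z)},\tag{7}$$
where
$$b(z)=1-\delta_T^\top G(z)(z-U)\delta_T=1-m+o_p(1)$$
by Lemma 2.

Here and below, pointwise convergence of bounded analytic functions is upgraded by Vitali's theorem, in the variable $1/z$. It then holds uniformly on $|z|\ge r$ for every $r>\rho$, and also for derivatives. In particular, $\mathcal G$ is bounded there.

Define
$$\mathcal F=(I-\mathcal G\mathcal D)\mathcal Y,\qquad f=\iota^*\mathcal F,\qquad F=\mathcal Y^\top\mathcal D\mathcal F .$$
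The $d\times d$ matrix $F$ is the Schur complement of $\mathcal Z^*\mathcal D\mathcal Z$. Taking determinants of finite-rank perturbations of the identity gives
$$\det(I-\widehat A/z)=c_T\,\det(I-SU/z)\,b(z)\,\det(F(z)/z),\tag{8}$$
where $c_T\neq0$ does not depend on $z$.

**Step 3: expanding $F$.** Change coordinates in $\mathbb R^d$ so that $B=\operatorname{diag}(I_p,B_s)$ and $Y=(Y_u,Y_s)$, with $B_s$ stable. From now on $\Gamma$ denotes the variance of $Y_{s,t}$. Put
$$\Lambda=\operatorname{diag}(T^{-1}I_p,\,T^{-1/2}I),\qquad\Gamma_T=\Lambda\mathbf Y^\top J\mathbf Y\Lambda .$$
The classical limits are, jointly,
$$\Gamma_T\to_d\operatorname{diag}\Big(\int W_uW_u^\top,\ \Gamma\Big),\qquad T^{-1}\mathbf E_u^\top\mathbf Y_u\to_d\int dW_u\,W_u^\top,\tag{9}$$
where $W_u$ is a nonsingular Brownian motion (Phillips & Durlauf 1986, Chan & Wei 1988). Also $\max_t\|\Lambda Y_t\|\to_p0$, and $\Lambda\mathbf Y^\top U^k\mathbf Y\Lambda=B^k\Gamma_T+o_p(1)$ for fixed $k$.

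I claim that, for fixed $|z|>\rho$,
$$\mathbf E^\top f\Lambda=\mathbf E^\top(I-GD)\mathbf Y\Lambda+o_p(1)=O_p(1).\tag{10}$$
The part of $f\Lambda$ due to $\mathcal W$ has norm $o_p(1)$ and is independent of $\mathbf E$, so it is negligible.

The rank-one term in (7) contributes the product of $\mathbf E^\top G(z-U)\delta_T/b$ and $\delta_T^\top GD\mathbf Y\Lambda$. The first factor is $O_p(1)$ by independence. The second is $o_p(1)$ by Lemma 2 and the bound on $\max_t\|\Lambda Y_t\|$. This proves the first equality in (10).

By Lemma 2, replacing $G$ with $\bar G$ costs $O_p(n^{-1/2}\|\mathbf E\|\,\|D\mathbf Y\Lambda\|)=O_p(1)$. The term $\mathbf E^\top\mathbf Y\Lambda$ is a martingale with bounded second moment. So is $\mathbf E^\top U^kD\mathbf Y\Lambda$, apart from at most $k$ terms that wrap around the end of the sample. Its $L^1$ norm is therefore at most $C(1+k)$. Summing against $g^{k+1}$ proves (10).

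By (5),
$$\widetilde F(z):=\Lambda F\Lambda=(z-B)\Upsilon(z)-\Lambda\Delta(z),\tag{11}$$
where
$$\Upsilon=\Lambda\mathbf Y^\top Jf\Lambda,\qquad\Delta=\mathbf E^\top f\Lambda-\mathcal W^\top\mathcal D\mathcal F\Lambda .$$
Equations (6) and (10) give $\Lambda\Delta=o_p(1)$.

In $\Upsilon$, the terms due to $\mathcal W$, to the rank-one correction and to $I-J$ are negligible by the same bounds. Lemma 2 replaces $G$ by $m(z-mU)^{-1}$. Since
$$I-m(z-mU)^{-1}(z-U)=(1-m)(I-mU/z)^{-1},$$
it follows that
$$\Upsilon(z)=(1-m)(I-mB/z)^{-1}\Gamma_T+o_p(1).\tag{12}$$
Thus, uniformly on $|z|\ge r>\rho$,
$$\widetilde F(z)\Gamma_T^{-1}=F_0(z)+o_p(|z|),\qquad F_0(z)=(1-m)(z-B)(I-mB/z)^{-1}.\tag{13}$$

### S4 Proof of Theorem 1

**Part (a).** Take any $r>\rho$ smaller than $|\lambda_1|,\dots,|\lambda_q|$. With probability tending to one, neither $\det(I-SU/z)$ nor $b(z)$ vanishes on $|z|\ge r$. By (8), the roots of $\widehat A$ in this region are the zeros of $\det\widetilde F$.

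The zeros of $\det F_0$ there are exactly $\lambda_1,\dots,\lambda_q$, and $F_0(z)/z$ is invertible at infinity. Equation (13) and Rouché's theorem prove (a).

**Part (b).** The hypothesis implies that $\rho>0$ and that $\tau(S^2)-\tau(S)^2$ is bounded away from zero. Fix $0<r_0<\rho$. The idea is that a power sum of logarithmic degree fluctuates too much for all remaining roots to lie in $|z|\le r_0$.

Let $k=\lceil K\log n\rceil$, with $K$ so large that $(r_0/\rho)^k\le n^{-5}$. Next choose $r_1<\rho<r<1$, with $r$ as in (a), so close together that $(r/r_1)^k\le n^{1/8}$ for large $n$. Define the real number
$$\pi_k=\sum_{|\widehat\lambda_j|<r}\widehat\lambda_j^{\,k}.$$
By (8), with probability tending to one,
$$\pi_k=\operatorname{tr}(SU)^k+\frac1{2\pi i}\oint_{|z|=r}z^k\,d\log\{b(z)\det\widetilde F(z)\}.\tag{14}$$

*Upper bounds on derivatives.* Condition also on $Y$, and assume $\|\mathbf Y\Lambda\|+\|\mathcal W\Lambda\|\le\log n$. This condition does not involve $O$, and its probability tends to one.

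Construct $\chi$ as in S2 for a radius in $(\rho,r)$. Multiply it by Lipschitz cutoffs that enforce $|b|^{-1}\le\log n$ and then $\|\widetilde F^{-1}\|\le\log n$ on $|z|=r$. By (9) and (13), the product $\widetilde\chi$ equals one with probability tending to one.

On the support of $\widetilde\chi$, all inverses that occur in $b$ and $\widetilde F$ are bounded by powers of $\log n$. The same is then true of derivatives of $b$ and $\widetilde F$, of fixed order, in $z$ and along rotations of unit Hilbert–Schmidt speed. Hence $\|\nabla\widetilde\chi\|\le(\log n)^C$, and the integral in (14) has gradient at most $r^k(\log n)^C$.

Each $K_{ab}$ has rank at most two, and $\|(SU)^j\|\le Cr^j$. Thus $|\partial_{ab}\pi_k|$ and $|\partial_{ab}^2\pi_k|$ are at most $r^k(\log n)^C$ on this support. For large $n$,
$$\widetilde\chi\,\Big|\sum_{a,b}\partial_{ab}^2\pi_k\Big|+\|\nabla\widetilde\chi\|\,\|\nabla\pi_k\|\le n^3r^k.\tag{15}$$

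*A lower bound on the gradient.* Put $\mathsf M(Q)=(S_0Q)^k-(QS_0)^k$ and $U'=O^\top UO$. Direct differentiation gives
$$\|\nabla\operatorname{tr}(SU)^k\|=k\,\|\mathsf M(U')-\mathsf M(U')^\top\|_{HS}.$$
By (R5) and the matching of angles used in S1, there is a coupling with a Haar matrix $Q\in SO(n)$ such that $\|U'-Q\|=O_p(n^{-1/2})$. Expanding in $Q-U'$ and using Lemma 1 gives
$$\|\mathsf M(U')-\mathsf M(Q)\|=O_p(kr^kn^{-1/2})=o_p(r_1^k).$$

For a unit vector $x$ with $S_0x=hx$,
$$(\mathsf M(Q)-\mathsf M(Q)^\top)x=(S_0-h)\{Q(S_0Q)^{k-1}x+Q^\top(S_0Q^\top)^{k-1}x\}.\tag{16}$$
I bound this by the standard method of revealing a Haar matrix one vector at a time.

First reveal the $k$ applications of $Q^\top$ in (16). Their images span a subspace $\mathcal S_0$ of a uniformly distributed $k$-dimensional subspace, and $Q$ is now known on $\mathcal S_0$. Put
$$x_j=(S_0Q)^jx,\qquad\mathcal S_{j+1}=\mathcal S_j+\mathbb Rx_j,\qquad d_j=\operatorname{dist}(x_j,\mathcal S_j).$$
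Then $d_0\ge1/2$, except with exponentially small probability.

Given $Q$ on $\mathcal S_j$, the vector $Qx_j$ is a known vector plus $d_j\omega$. Here $\omega$ is uniform on the unit sphere of a known subspace of codimension at most $2k$. For a known contraction $M$, a known vector $y$ and fixed $\epsilon>0$, concentration on the sphere gives
$$\|y+M\omega\|^2\ge\tau(M^\top M)-\epsilon,$$
except with probability at most $e^{-cn}$. To see this, discard the component of $y+M\omega$ along $y$.

Take $M$ to be $S_0$ followed by the projection onto $\mathcal S_{j+1}^\perp$. This gives $d_{j+1}\ge r_1d_j$. At the last step take $M=S_0-h$, for which $\tau(M^2)\ge\tau(S^2)-\tau(S)^2$. The vector (16) therefore has norm at least $cr_1^k$.

A union bound over an eigenbasis of $S_0$ now gives $\|\nabla\operatorname{tr}(SU)^k\|\ge c\sqrt n\,r_1^k$ with probability tending to one. This dominates the gradient of the integral in (14). Hence
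$$\mathbb P(\widetilde\chi=1,\ \|\nabla\pi_k\|\ge r_1^k)\to1.\tag{17}$$

*Conclusion.* Let $\epsilon_n=nr_0^k$ and $\phi(x)=\max(-\epsilon_n,\min(x,\epsilon_n))$. Apply (R1) to $\widetilde\chi\,\phi(\pi_k)\,\partial_{ab}\pi_k$ and sum over $a,b$. By (15),
$$\mathbb E\big[\widetilde\chi\,1\{|\pi_k|<\epsilon_n\}\|\nabla\pi_k\|^2\big]\le\epsilon_nn^3r^k .$$
With (17), this yields
$$\mathbb P(|\pi_k|<\epsilon_n)\le n^4(r_0r/r_1^2)^k+o(1)\le n^{-3/4}+o(1).$$
The operator $\widehat A$ has at most $T$ roots. If none lay in $r_0<|z|<r$, then $|\pi_k|<\epsilon_n$. Thus $\mathbb P(|\widehat\lambda_{q+1}|>r_0)\to1$ for every $r_0<\rho$. ∎

### S5 Proof of Theorem 2

**Step 1: the local equation.** This step also covers unit roots. Let $\lambda$ be semisimple with $|\lambda|>\rho$. Put $a_T=T$ if $\lambda=1$, and $a_T=\sqrt T$ otherwise.

Let the rows of $L$ and the columns of $R$ be its left and right eigenvectors, with $LR=I$. Then $a_TL\Lambda=L$. Also $\mathcal WL^\top\to0$ by (6), and $L\Upsilon(\lambda)=L\Gamma_T+o_p(1)$ by (12). The derivative of $\Lambda\Delta$ tends to zero near $\lambda$. Therefore (11) gives, locally uniformly in $s$,
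$$a_TL\widetilde F(\lambda+s/a_T)\Gamma_T^{-1}=sL-L\mathbf E^\top f(\lambda)\Lambda\Gamma_T^{-1}+o_p(1).$$

Write $\widetilde F\Gamma_T^{-1}$ in a basis that separates the $\lambda$-eigenspace of $B$ from the complementary invariant subspace. Multiply the first block row by $a_T$. By (10) and (13), the result is
$$\begin{pmatrix}sI-\Xi_T+o_p(1)&O_p(1)\\ o_p(1)&C_T+o_p(1)\end{pmatrix},$$
where $C_T$ and its inverse are bounded, and
$$\Xi_T=L\mathbf E^\top\{I-G(\lambda)D(\lambda)\}\mathbf Y\Lambda\Gamma_T^{-1}R=O_p(1).\tag{18}$$
By Rouché's theorem, the numbers $a_T(\widehat\lambda-\lambda)$ differ by $o_p(1)$ from the eigenvalues of $\Xi_T$.

**Step 2: a Gaussian quadratic form.** Now let $\lambda$ be stable, and regard $\ell$ and $v$ as vectors in the stable block. Define
$$\eta_t=\ell^\top e_{s,t+1},\qquad\zeta_t=v^\top\Gamma^{-1}Y_{s,t},\qquad\xi_t=\lambda\zeta_t-\zeta_{t-1}.$$
We have $\mathbb E\,Y_{s,t}\zeta_t=v$ and $\mathbb E\,Y_{s,t}\zeta_{t-1}=\lambda v$. Hence $\xi_t$ is uncorrelated with $Y_{s,j}$ for all $j\ge t$. With primes for a second root, it follows that
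$$\mathbb E\,\xi_t\xi'_j=1\{t=j\}(1-\lambda\lambda')\,\mathbb E\,\zeta_0\zeta_0'.\tag{19}$$

The vector $D(\lambda)\zeta$ differs from $\xi$ in two coordinates, by $O_p(1)$. Each coordinate of $G^\top\eta$ and of $G\xi$ is $O_p(1)$. Thus (9), (10) and (18) show that the $(\ell,v)$ entry of $\Xi_T$ is
$$T^{-1/2}\eta^\top\varphi+o_p(1),\qquad\varphi=\zeta-G(\lambda)\xi .$$

Given $S$, this is a quadratic form in a standard Gaussian vector. Its matrix has operator norm $O(T^{-1/2})$ on the event of Lemma 1, because $(\eta_t,\zeta_t,\xi_t)$ has a bounded spectral density. The same holds for real linear combinations of real and imaginary parts of such entries. By diagonalization and the Lindeberg theorem, it suffices to find the limits of the conditional means and covariances.

**Step 3: the mean.** Each of the matrices $\mathbb E\,\xi\eta'^\top$, $\mathbb E\,\zeta\eta'^\top$ and $\mathbb E\,\xi\zeta'^\top$ is strictly lower triangular and Toeplitz, with geometrically decreasing entries.

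For such a matrix $M$, the trace $\operatorname{tr}M\bar G$ is exponentially small. Indeed, $|\bar G_{tj}|\le C|g|^{n-(j-t)}$ for $j>t$. By Lemma 2,
$$\operatorname{tr}MG=o_p(\sqrt T).\tag{20}$$
Since $\mathbb E\,\eta^\top\zeta=0$, the conditional mean of $T^{-1/2}\eta^\top\varphi$ tends to zero.

**Step 4: the covariance.** With expectations conditional on $S$, Wick's formula gives
$$\operatorname{Cov}(\eta^\top\varphi,\eta'^\top\varphi')=\mathbb E(\eta_0\eta_0')\,\mathbb E(\varphi^\top\varphi')+\operatorname{tr}\{\mathbb E(\varphi\eta'^\top)\,\mathbb E(\varphi'\eta^\top)\}.$$
The covariance here is bilinear, without conjugation.

Each triangular matrix in Step 3 differs from a series $\sum_{j\ge1}c_jU^j$ by $O(1)$ in trace norm. The last trace is therefore, up to $O_p(1)$, a geometrically convergent sum of traces of words of positive degree in $U$. By (R2), it is $o_p(T)$.

In $\mathbb E(\varphi^\top\varphi')$, the cross terms are negligible by (20). Equation (19) and Lemma 1 give
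$$\frac1T\mathbb E(\varphi^\top\varphi')\to_p\mathbb E(\zeta_0\zeta_0')\Big\{1+\frac{(1-\lambda\lambda')\rho^2}{\lambda\lambda'-\rho^2}\Big\}=\kappa(\lambda\lambda')\,\mathbb E(\zeta_0\zeta_0').\tag{21}$$
In the original coordinates, $\mathbb E\,\eta_0\eta_0'=\ell^\top\ell'$ and $\mathbb E\,\zeta_0\zeta_0'=v^\top\Gamma^+v'$. This proves the theorem. ∎

### S6 Proof of Corollary 1

With probability tending to one, $\widehat\lambda$ is real and simple. Since $\langle\widehat\ell,\widehat v\rangle=1$, the product of inner products in $\widehat s^{\,2}$ equals
$$\frac{\langle\widehat\ell,\widehat V\widehat\ell\rangle\,\langle\widehat\theta,\widehat V\widehat\theta\rangle}{\langle\widehat\ell,(\widehat V+\alpha)\widehat\theta\rangle^2}.\tag{22}$$
This ratio is unchanged if either vector is rescaled.

The two vectors are left and right null vectors of $\mathcal X^*\mathcal D(\widehat\lambda)\mathcal X$. Hence
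$$\mathcal X\widehat\theta=(I-\mathcal G\mathcal D)\mathcal Y\Lambda a,\qquad\mathcal X\widehat\ell=(I-\mathcal G^\top\mathcal D^\top)\mathcal Y\Lambda a_*,$$
where $\widetilde F(\widehat\lambda)a=0$ and $a_*^\top\widetilde F(\widehat\lambda)=0$. By (13), they can be scaled so that $a\to_p\Gamma^{-1}v$ and $a_*\to_p\ell$.

Differentiating the Schur complement gives
$$T\langle\widehat\ell,(\widehat V+\alpha)\widehat\theta\rangle=a_*^\top\,\partial_z\widetilde F(\widehat\lambda)\,a=\ell^\top\partial_zF_0(\lambda)v+o_p(1)=1+o_p(1).$$

Put $y_t=\ell^\top Y_{s,t}$, so that $\mathbb E\eta_0^2=(1-\lambda^2)\mathbb Ey_0^2$. Dropping the same negligible terms as in S3,
$$T\langle\widehat\theta,\widehat V\widehat\theta\rangle=T^{-1}\|\varphi\|^2+o_p(1),\qquad T\langle\widehat\ell,\widehat V\widehat\ell\rangle=T^{-1}\|y+G(\lambda)^\top\eta\|^2+o_p(1).$$
Both quadratic forms have conditional variance $O_p(1/T)$. The first tends to $\kappa(\lambda^2)\mathbb E\zeta_0^2$ by (21). By (20) and Lemma 1, the second tends to
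$$\mathbb Ey_0^2+\frac{\rho^2}{\lambda^2-\rho^2}\,\mathbb E\eta_0^2=\kappa(\lambda^2)\,\mathbb Ey_0^2 .$$
Thus (22) tends to $\kappa(\lambda^2)^2\sigma^2/(1-\lambda^2)$, and $\widehat s^{\,2}\to_p\kappa(\lambda^2)\sigma^2$. ∎

### S7 Proof of Theorem 3

Use (18) with $\lambda=1$. By (9) and (10),
$$\Xi_T=T^{-1}\mathbf E_u^\top(I-GD)\mathbf Y_u\,\big(T^{-2}\mathbf Y_u^\top J\mathbf Y_u\big)^{-1}+o_p(1).$$
The matrix $D(1)\mathbf Y_u$ has first row zero, interior rows $e_{u,t}^\top$, and last row $-Y_{u,T-1}^\top$. Its norm is $O_p(\sqrt T)$. Lemma 2 therefore gives
$$\mathbf E_u^\top(G-\bar G)D\mathbf Y_u=O_p(\sqrt T).$$

For $k\ge0$, $\mathbf E_u^\top U^kD\mathbf Y_u$ is a martingale of $L^2$ norm $O(\sqrt T)$, plus at most $k$ wrapped terms of $L^1$ norm $O(\sqrt T)$. Summing against $g^{k+1}$ gives $\mathbf E_u^\top\bar GD\mathbf Y_u=O_p(\sqrt T)$.

The term containing $G$ thus contributes $o_p(1)$ to $\Xi_T$. By (9),
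$$\Xi_T\to_d\Big(\int dW_u\,W_u^\top\Big)\Big(\int W_uW_u^\top\Big)^{-1}.$$
Standardizing $W_u$ is a similarity transformation of this matrix, and it leaves the eigenvalues unchanged. ∎

## References

Baik, J., Ben Arous, G. & Péché, S. (2005), 'Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices', *Annals of Probability* **33**, 1643–1697.

Benaych-Georges, F. & Rochet, J. (2016), 'Outliers in the single ring theorem', *Probability Theory and Related Fields* **165**, 313–363.

Bose, A. & Hachem, W. (2020), 'Smallest singular value and limit eigenvalue distribution of a class of non-Hermitian random matrices with statistical application', *Journal of Multivariate Analysis* **178**.

Bosq, D. (2000), *Linear Processes in Function Spaces*, Springer, New York.

Bykhovskaya, A. & Gorin, V. (2022), 'Cointegration in large VARs', *Annals of Statistics* **50**, 1593–1617.

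Chan, N. H. & Wei, C. Z. (1988), 'Limiting distributions of least squares estimates of unstable autoregressive processes', *Annals of Statistics* **16**, 367–401.

Chen, Y., Cheng, C. & Fan, J. (2021), 'Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices', *Annals of Statistics* **49**, 435–458.

Christensen, T. M. (2017), 'Nonparametric stochastic discount factor decomposition', *Econometrica* **85**, 1501–1536.

Collins, B. & Male, C. (2014), 'The strong asymptotic freeness of Haar and deterministic matrices', *Annales Scientifiques de l'École Normale Supérieure* **47**, 147–163.

Collins, B. & Śniady, P. (2006), 'Integration with respect to the Haar measure on unitary, orthogonal and symplectic group', *Communications in Mathematical Physics* **264**, 773–795.

Diaconis, P. & Shahshahani, M. (1994), 'On the eigenvalues of random matrices', *Journal of Applied Probability* **31A**, 49–62.

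Fan, Z., Sun, Y. & Wang, Z. (2021), 'Principal components in linear mixed models with general bulk', *Annals of Statistics* **49**, 1489–1513.

Haagerup, U. & Larsen, F. (2000), 'Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras', *Journal of Functional Analysis* **176**, 331–367.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Indiana University.

Kostic, V., Lounici, K., Novelli, P. & Pontil, M. (2023), 'Sharp spectral rates for Koopman operator learning', *Advances in Neural Information Processing Systems* **36**.

Mas, A. (2007), 'Weak convergence in the functional autoregressive model', *Journal of Multivariate Analysis* **98**, 1231–1261.

Mas, A. & Roche, A. (2026), 'Minimax prediction in the functional autoregressive model', arXiv:2607.04823.

Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.

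Onatski, A. & Wang, C. (2018), 'Alternative asymptotics for cointegration tests in large VARs', *Econometrica* **86**, 1465–1478.

Pastur, L. & Vasilchuk, V. (2000), 'On the law of addition of random matrices', *Communications in Mathematical Physics* **214**, 249–286.

Phillips, P. C. B. & Durlauf, S. N. (1986), 'Multiple time series regression with integrated processes', *Review of Economic Studies* **53**, 473–495.

Stock, J. H. & Watson, M. W. (1988), 'Testing for common trends', *Journal of the American Statistical Association* **83**, 1097–1107.

Tao, T. (2013), 'Outliers in the spectrum of iid matrices with bounded rank perturbations', *Probability Theory and Related Fields* **155**, 231–263.

Zhao, Y. (2026), 'Functional autoregression without truncation: A continuous-regularization approach', arXiv:2604.25205.
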